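# On Meek's Conjecture and Causal Discovery for Recursive Relational Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In relational data an attribute often causes the same attribute of other items, across generations, down a hierarchy, or over time. We study relational causal models (RCMs) that permit such recursion, and determine when the independences of one model are included in those of another. For causal Bayesian networks the answer is Meek's conjecture, proved by Chickering, which underlies greedy equivalence search. We prove its counterpart for every locally finite DAG with a symmetry group that has finitely many orbits, and hence for the unrolled graph of every RCM. Exactly one new operation is needed: reversing time along a one-dimensional process that has no outside causes. We also identify the schemas for which the conjecture survives when independence is required on all skeletons. Finally, we give a sound and complete algorithm for learning recursive RCMs from an independence oracle. Its orientation phase takes polynomial time, although no finite set of local rules is complete.

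## Introduction

Three results support most methods for learning causal Bayesian networks. Verma and Pearl (1991) characterized Markov equivalence. Meek (1995) gave complete orientation rules. Chickering (2002), proving a conjecture of Meek (1997), characterized Markov *inclusion*: if every independence of a DAG $H$ holds in a DAG $G$, then edge deletions and covered edge reversals turn $H$ into $G$. The last result is the reason that greedy search over equivalence classes finds the true structure.

Maier et al. (2010; 2013) initiated causal discovery from relational data. Lee and Honavar (2016a) introduced the unrolled graph of an RCM and the sound but incomplete algorithm RCD-Light. They later characterized equivalence under path semantics and gave a complete algorithm (Lee and Honavar 2016b). Other work treats temporal models with a given time order (Marazopoulou, Maier, and Jensen 2015), feedback among ground variables (Ahsan, Arbour, and Zheleva 2022), latent confounders (Negro et al. 2025), and orientation rules for tied edges in logic programs (Wurm, Rückschloß, and Weitkämper 2026).

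Two gaps remain. To our knowledge, inclusion has not been characterized for RCMs. Moreover, the equivalence theory requires an acyclic order on attribute classes. This excludes the recursive models of Friedman et al. (1999), whose discovery Lee and Honavar (2016a) left for future work. Without such an order one must reason on the unrolled graph itself. That graph is infinite and may have neither sources nor sinks, whereas Chickering's proof proceeds by removing sinks.

This paper makes three contributions: (i) a proof of Meek's conjecture for symmetric DAGs, with time reversal as an additional operation (Theorems 1 and 2); (ii) an exact description of the schemas on which the conjecture holds over all skeletons (Theorem 3); and (iii) a sound and complete algorithm for recursive RCMs that needs neither an order on attributes nor a direction of time (Theorem 4). Theorem 1 contains Chickering's theorem as the case of a trivial group, and its proof does not use that theorem.

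## Preliminaries

Our terminology is that of Maier et al. (2013). A *schema* has entity classes, relationship classes, and a set $\mathbf A$ of attribute classes; $I_X$ is the item class carrying $X$. Two or more distinct entity classes participate in each relationship class. We call each participation a *link*. It has cardinality *one* or *many*.

A *skeleton* is a finite graph of items. A relationship item is joined to exactly one entity of each participating class, and an entity has at most one edge over a link of cardinality one.

A *relational path* $P$ is the sequence of classes along a simple path in some skeleton. It is *one-to-one* if all its links have cardinality one. Its *terminal set* $P|_b$ has two standard definitions:

- Under *path semantics*, it consists of the ends of the simple paths of type $P$ from $b$.
- Under *bridge burning semantics*, it is the last of a sequence of layers. The first layer is $\{b\}$. Each later layer consists of the neighbors of the preceding layer that have the next class in $P$ and lie in no earlier layer.

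The two agree on forests and on one-to-one paths. All our results hold under either.

A *dependency* $P.X\to[I_Y].Y$ places an edge $i.X\to b.Y$ in the *ground graph* $\mathcal{GG}_{\mathcal M\sigma}$ whenever $i\in P|_b$. Its reverse is $\tilde P.Y\to[I_X].X$, where $\tilde P$ is $P$ read backward.

**Definition 1.** A *recursive RCM* $\mathcal M$ is a finite set $\mathbf D$ of dependencies whose ground graph is acyclic on every forest skeleton. It is *ordinary* if its dependencies form no directed cycle among attribute classes.

For example, [Employee, WorksIn, Team, Leads, Employee].Stress → [Employee].Stress is recursive but not ordinary. Time is expressed by a one-to-one path from each day, through a night, to the next day.

We also need infinite DAGs. Vertices $u,w\notin S$ are *d-connected* given a finite set $S$ if some finite walk between them has all its colliders in $S$ and all its other vertices outside $S$. Otherwise we write $u\perp w\mid S$. A connection holds exactly when it holds in some finite induced subgraph. The graphoid axioms and the local Markov property therefore carry over from finite DAGs (Pearl 1988).

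So does the moralization criterion (Lauritzen et al. 1990). Let $m(S)$ be the undirected graph on $S$ and its ancestors that joins adjacent vertices, and joins vertices with a common child in that set. Then $u\perp w\mid S$ if and only if $S$ separates $u$ from $w$ in $m(S\cup\{u,w\})$.

We write $G\le H$, and call $H$ an *I-map* of $G$, if every separation in $H$ holds in $G$. The two are *equivalent* if also $H\le G$. Vertices adjacent in $G$ are adjacent in every I-map.

**Lemma 1.** *Let $<$ be a linear order extending $H$. Then $G\le H$ if and only if $v\perp_G w\mid \mathrm{Pa}_H(v)$ for every $v$ and every non-parent $w<v$.*

*Proof.* Necessity is the local Markov property. Conversely, for a finite $F\ni v,w$, the separation holds in $G[F]$ given $\mathrm{Pa}_H(v)\cap F$. For finite DAGs, these ordered Markov statements imply all the others (Pearl 1988), so $G[F]\le H[F]$. Every connection in $G$ lies in some $G[F]$. □

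**Lemma 2.** *Let $G'$ be a reorientation of a DAG $G$ with the same unshielded colliders and no directed triangle. Then $G'$ is a DAG equivalent to $G$.*

*Proof.* A shortest directed cycle of $G'$ would be chordless and of length at least four. In $G$ that cycle contains an unshielded collider, which $G'$ lacks. Thus $G'$ is acyclic. Finite DAGs are equivalent exactly when they have the same adjacencies and unshielded colliders (Verma and Pearl 1991). Apply this to the finite induced subgraphs. □

For a class $\Sigma$ of skeletons, $\mathcal M\le_\Sigma\mathcal M'$ means $\mathcal{GG}_{\mathcal M\sigma}\le\mathcal{GG}_{\mathcal M'\sigma}$ for all $\sigma\in\Sigma$. A *relational d-separation* holds over $\Sigma$ if the corresponding terminal sets are separated for every $\sigma\in\Sigma$ and every base item. When $\Sigma$ is not mentioned, it is the class of forests.

## Markov Inclusion of RCMs

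### Unrolled Ground Graph of an RCM

For $3\le k\le\infty$, let $\mathcal U_k$ be the following forest, with one tree for each connected component of the schema. Every entity has exactly one edge over each of its links of cardinality one, and exactly $k$ edges over each of its other links.

**Definition 2.** The *unrolled ground graph* $\mathcal G_{\mathcal M}$ is the ground graph of $\mathcal M$ on $\mathcal U_3$.

Merging the vertices reached from a base item by the same relational variable gives the unrolled graph of Lee and Honavar (2016a). We keep them apart and use the group $\Gamma$ of class-preserving automorphisms of $\mathcal U_3$. Every isomorphism between finite subtrees extends to an automorphism. Hence the vertex orbits of $\mathcal G_{\mathcal M}$ are the attribute classes, and its edge orbits are the dependencies.

We use two further observations.

**(U1)** Three items in a tree skeleton span a subtree that embeds in $\mathcal U_3$. So if a reorientation of the dependencies satisfies the hypotheses of Lemma 2 on $\mathcal U_3$, it satisfies them on every forest.

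**(U2)** If a dependency is not one-to-one, its path branches when followed from one of its two ends. Two of its edges then share a vertex $v$, and an automorphism fixing $v$ exchanges their other endpoints. These endpoints are nonadjacent in every $\Gamma$-invariant DAG.

**Proposition 1** (Separating Sets)**.** *Some linear order extending $\mathcal G_{\mathcal M}$ has the following property. If $i\in P|_b$ and $i.X$ is a non-parent preceding $b.Y$, then $[I_Y].Y\perp P.X\mid\mathrm{Pa}([I_Y].Y)$ over forests.*

*Proof.* The ground graph on $\mathcal U_\infty$ is acyclic. Restrict a linear extension of it to a copy of $\mathcal U_3$. Any tree skeleton with $i'\in P|_{b'}$ embeds in $\mathcal U_\infty$ with $b'\mapsto b$ and $i'\mapsto i$. So $i'.X$ is neither a parent nor a descendant of $b'.Y$. □

### Operations on Symmetric DAGs

Let any group $\Gamma$ act on a vertex set with finitely many orbits. A *symmetric DAG* is a locally finite, $\Gamma$-invariant DAG on this set. Examples include unrolled ground graphs, stationary time series graphs, and translation-invariant DAGs on lattices.

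**Lemma 3** (Heights)**.** *Let $K$ be a connected, locally finite DAG without unshielded colliders, and let $\Gamma_K$ act on it by automorphisms.*

1. *Every non-source $v$ has a unique parent $p(v)$ with $\mathrm{Pa}(v)\subseteq\mathrm{Pa}(p(v))\cup\{p(v)\}$. Every parent of $v$ is an iterate $p^j(v)$, and the edges $p(v)\to v$ form a spanning tree.*
2. *There are an integer height with $\mathrm{ht}(p(v))=\mathrm{ht}(v)-1$ and a homomorphism $\chi:\Gamma_K\to\mathbb Z$ with $\mathrm{ht}(\gamma v)=\mathrm{ht}(v)+\chi(\gamma)$.*
3. *If $\chi(\gamma)=\ell\ge0$, every $v$ has an iterate $x=p^j(v)$, $j\ge 0$, with $p^\ell(\gamma x)=x$.*

*Proof.* The parents of $v$ form a finite clique; let $p(v)$ be its last member. Any other parent $w$ is a parent of $p(v)$. Since $w$ has finitely many children, repeating this step reaches $w$. By connectivity, any two vertices have a common iterate. This gives the tree and the height, which is unique up to a constant. Automorphisms commute with $p$, which gives $\chi$. For part 3, take a common iterate of $v$ and $\gamma v$. □

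Call $K$ a *strand* if, in addition, $\chi\ne0$ and the kernel of $\chi$ acts trivially. Then $\Gamma_K$ acts by the powers of one *shift* $s$, chosen with $\chi(s)>0$. A strand is thus a periodic one-dimensional graph.

To reverse a strand, we re-root its subtree representation (Gavril 1974). Choose $x$ with $p^{\chi(s)}(sx)=x$. The iterates of the vertices $s^jx$, $j\in\mathbb Z$, form a two-way infinite path $L$, on which every vertex has an iterate. Put $\bar h(z)=-\mathrm{ht}(z)$ on $L$, and $\bar h(z)=\bar h(p(z))+1$ off $L$. Every vertex has exactly one tree neighbor with smaller $\bar h$.

Let $T_v$ consist of $v$ and its children in $K$. By Lemma 3 it is a finite subtree. Let $t(v)$ be its unique vertex of least $\bar h$. The *reversed strand* directs each edge of $K$ toward the endpoint with the lexicographically larger pair $(\bar h(t(v)),\mathrm{ht}(v))$.

**Definition 3.** We use three operations on a symmetric DAG $H$.

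- A *deletion* removes an edge orbit.
- A *covered reversal* reverses an edge orbit whose edges $y\to v$ have distinct tails and satisfy $\mathrm{Pa}(v)=\mathrm{Pa}(y)\cup\{y\}$.
- A *time reversal* applies to an invariant set $O$ that contains the parents of its members, provided each component of $H[O]$ is a strand under its stabilizer. It reverses one component from each orbit and copies the result by $\Gamma$.

A *$\gamma$-path* is a nontrivial directed path from some $x$ to $\gamma x$.

**Lemma 4.** *Both reversals produce an equivalent symmetric DAG.*

1. *A covered reversal turns a $\gamma$-path into a $\gamma$-path that uses only vertices of its translates by powers of $\gamma$.*
2. *A reversed strand has an $s^{-1}$-path. A graph with a $\gamma$-path has a $\gamma$-path or a $\gamma^{-1}$-path after a time reversal.*

*Proof.* The edges of a covered orbit are disjoint, because heads and tails have different in-degrees and a head determines its tail. After reversal, $v$ has parents $\mathrm{Pa}(y)$ and $y$ has parents $\mathrm{Pa}(y)\cup\{v\}$. The nonadjacent pairs of parents are unchanged. No directed triangle arises, since every remaining parent of $v$ is a parent of $y$. Lemma 2 applies.

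For part 1, concatenate the translates of the path. Replace each segment $w\to y\to v$ whose second edge is in the orbit by $w\to v$.

A reversed strand is acyclic and $s$-invariant. Two vertices are adjacent exactly when their subtrees meet. If $u\to v$ after reversal, both $t(u)$ and $t(v)$ lie on the $\bar h$-descending path from a vertex of $T_u\cap T_v$, and so $t(v)\in T_u$. Any two parents of $v$ are therefore adjacent. No edge enters $O$, so Lemma 2 applies to the whole graph.

The function $\bar h\circ t$ never decreases along the new edges, and it decreases under $s$. Hence there is no $s$-path. As $s$ fixes no vertex, Lemma 3 shows that the new value of $\chi(s)$ is negative, and supplies an $s^{-j}$-path for every $j>0$. Finally, a $\gamma$-path either avoids $O$ and is unaffected, or lies in one strand, on which $\gamma$ acts as a positive power of $s$. □

### Meek's Conjecture under Symmetry

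Fix symmetric DAGs $G\le H$. In this subsection $\mathrm{Pa}$ refers to $H$, while $\perp$ and $m(\cdot)$ refer to $G$. Like Solus, Wang, and Uhler (2021) in the finite case, we move between minimal I-maps. Call an edge $w\to v$ of $H$ *redundant* if $v\perp w\mid\mathrm{Pa}(v)\setminus\{w\}$.

**Lemma 5.** *Deleting the orbit of a redundant edge leaves an I-map of $G$.*

*Proof.* Every edge of the orbit is redundant. Let $W$ be the set of parents that $v$ loses. The intersection axiom gives $v\perp W\mid\mathrm{Pa}(v)\setminus W$. By contraction, $\mathrm{Pa}(v)\setminus W$ also separates $v$ from each non-parent preceding it in a linear extension of $H$. Apply Lemma 1. □

Call $v$ *late* if it is a $G$-ancestor of one of its $H$-parents. The next lemma replaces the use of sinks.

**Lemma 6** (Late Vertices)**.** *Suppose that $H$ has no redundant edge and $v$ is late.*

1. *Some parent $p(v)$ satisfies $\mathrm{Pa}(v)\subseteq\mathrm{Pa}(p(v))\cup\{p(v)\}$.*
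2. *Every $\gamma\in\Gamma$ that fixes $\mathrm{Pa}(v)$ pointwise fixes $v$.*
3. *If $y=p(v)$ is not late, then the orbit of $y\to v$ admits a covered reversal, and $\mathrm{Pa}(y)\ne\mathrm{Pa}_G(y)$.*

*Proof.* Let $S=\mathrm{Pa}(v)$. As $v$ is late, it is a vertex of $m(S)$. Let $C$ be its component in $m(S)-S$. Each member of $S$ has a neighbor in $C$, because its edge to $v$ is not redundant. Each member of $C\setminus\{v\}$ is d-connected to $v$ given $S$, and is therefore an $H$-descendant of $v$.

No proper descendant of $v$ has parent set $S$. Consequently,

$$\gamma S=S\ \text{ and }\ \gamma C=C\quad\Longrightarrow\quad\gamma v=v.\tag{1}$$

(Part 1) Choose $y\in S$ with no proper $H$-descendant in $S$. Suppose that $w\in S\setminus\{y\}$ is not a parent of $y$, and put $T=(\mathrm{Pa}(y)\cup S)\setminus\{y,w\}$. The local Markov property at $y$ gives $y\perp w\mid T$. But $T$ consists of proper $H$-ancestors of $v$, so it misses $C$. A path from $y$ through $C$ to $w$ in $m(S)\subseteq m(T\cup\{y,w\})$ contradicts the separation. Thus $p(v)=y$ works.

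(Part 2) Follow a directed $G$-path from $v$ until it first meets $S$, at $w$. The preceding vertex $u$ lies in $C$. Both $u$ and $\gamma u$ are $G$-parents of $w$ outside $S$, so they are equal or adjacent in $m(S)$. Hence $\gamma C=C$, and (1) applies.

(Part 3) Put $F=\mathrm{Pa}(y)\cup\{y\}\supseteq S$. Since $y$ is not late, it has no $G$-child in $m(F)$. Its neighbors in $m(F)$ and in $m(S)$ are thus exactly its $G$-parents. They form a clique of $m(S)$ that meets $C$, so all of them lie in $C\cup S$. The ones in $C$ are not $H$-parents of $y$.

Suppose that $w\in F\setminus S$. The edge $w\to y$ is not redundant, so some path in $m(F)$ joins $w$ to $y$ through no other vertex of $F$. The vertex before $y$ is a $G$-parent of $y$ outside $S$, hence lies in $C$. Continuing from there to $v$ inside $C$ shows that $v\not\perp w\mid F\setminus\{w\}$. This contradicts the local Markov property at $v$. Thus $F=S$.

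Finally, if $\gamma$ fixes $y$, it preserves $S$ and the $G$-parents of $y$ outside $S$. So it preserves $C$ and fixes $v$. The edges of the orbit therefore have distinct tails. □

**Lemma 7.** *Suppose that $H$ has no redundant edge and that $p(v)$ is late whenever $v$ is. Let $O$ be the set of late vertices. Every vertex outside $O$ has the same parents in $G$ and $H$. If $O$ is nonempty, it admits a time reversal.*

*Proof.* For $v\in O$, the sequence $p(v),p^2(v),\dots$ is infinite and lies in $O$. By Lemma 6(1), a parent of $v$ remains a parent of successive members of this sequence until it occurs in the sequence. It must occur, since it has finitely many children. Hence $O$ contains the parents of its members, and the parents of each member are pairwise adjacent.

Let $K$ be a component of $H[O]$, let $v\in K$, and suppose that $\chi(\gamma)=0$. By Lemma 3, $\gamma$ fixes some iterate of $v$, and hence all higher iterates. Descending with Lemma 6(2), it fixes $v$. Thus the kernel of $\chi$ acts trivially. As $K$ is infinite and has finitely many orbits under its stabilizer, $\chi\ne0$. So $K$ is a strand.

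Let $y\notin O$ and let $u$ be a $G$-parent of $y$. They are adjacent in $H$. The direction $y\to u$ would make $u$ late and put $y$ in $O$. Hence $\mathrm{Pa}_G(y)\subseteq\mathrm{Pa}(y)$. No $H$-parent of $y$ is a $G$-descendant of $y$, so any additional parent would be redundant. □

**Theorem 1.** *Let $G$ and $H$ be symmetric DAGs. Then $G\le H$ if and only if deletions, covered reversals, and time reversals transform $H$ into $G$. If $H$ has $n$ vertex orbits and $e$ edge orbits, $O(ne^2)$ operations suffice.*

*Proof.* (If) Reversals preserve separations, and deletions only add to them.

(Only if) Repeatedly perform the first applicable step:

(a) Delete the orbit of a redundant edge.

(b) Reverse the orbit of an edge $p(v)\to v$ with $v$ late and $p(v)$ not late.

(c) Apply a time reversal to the set of late vertices, if it is nonempty.

By Lemmas 4–7, these steps are legitimate and preserve $G\le H$. When none applies, $H=G$. It remains to bound their number.

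Consider step (b), with $y=p(v)$. The new parent $v$ of $y$ is a $G$-ancestor of a member of $\mathrm{Pa}(y)\cup\{y\}$. If $y$ were a $G$-ancestor of $v$, it would already be late or lie on a cycle of $G$. So $y$ does not become late, and neither does any other vertex. The number of edge orbits whose heads are not late therefore increases. At most $e$ steps (b) occur in succession.

Now consider two successive steps (c) with no deletion between them. Say that they are applied to $O$ in $H$ and to $O'$ in $H'$. In $H$, the vertices outside $O$ have their $G$-parents. Such a vertex is not late, and by Lemma 6(3) it takes no part in step (b). Thus $O'\subseteq O$.

Suppose that $O'=O$, and take a strand $K$ of $H[O]$ with shift $s$. By Lemma 4, $H'[K]$ has an $s^{-1}$-path. So $s$ raises heights in $H$ and lowers them in $H'$.

Form the finite digraph on the $s$-orbits of $K$ whose arcs record $G$-descendants, and take a terminal strongly connected component. Every vertex of $K$ has a $G$-descendant among its $H$-parents. Start in the terminal component and follow such descendants until an orbit repeats. We obtain a vertex $u$ with $G$-descendant $s^{-a}u$, where $a>0$. Doing the same in $H'$ gives $u'$ with $G$-descendant $s^bu'$, where $b>0$.

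Let $J$ be the set of integers $j$ for which $s^ju$ is a proper $G$-descendant of $u$. It is closed under addition and contains $-a$. The orbits of $u$ and $u'$ are mutually reachable, so for some $c$ it also contains $c+kb$ for all $k\ge1$. An additively closed set of integers with members of both signs contains $0$. This contradicts the acyclicity of $G$.

Hence $O'\subsetneq O$, and at most $n$ steps (c) occur without an intervening deletion. There are at most $e$ deletions. □

Time reversal cannot be omitted. The chains $X_t\to X_{t+1}$ and $X_{t+1}\to X_t$, $t\in\mathbb Z$, are equivalent, and neither has a covered edge.

### Inclusion over Forests and over All Skeletons

**Theorem 2.** *For recursive RCMs on any schema, the following are equivalent.*

1. *$\mathcal M\le\mathcal M'$ over forests.*
2. *Every relational d-separation of $\mathcal M'$ over forests holds in $\mathcal M$.*
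3. *$\mathcal G_{\mathcal M}\le\mathcal G_{\mathcal M'}$.*
4. *Deletions of dependencies, covered reversals, and time reversals transform $\mathcal M'$ into $\mathcal M$.*

*Only one-to-one dependencies are reversed. If $\mathcal M'$ is ordinary, then so is every intermediate model, and no time reversal occurs.*

*Proof.* Statement 1 implies 2 by definition. Statement 2 implies 3 by Proposition 1, applied to $\mathcal M'$, and Lemma 1. Statement 3 implies 4 by Theorem 1. Statement 4 implies 1 by Lemma 4 and (U1).

By (U2), a dependency that is not one-to-one can neither have disjoint edges nor lie in a strand. A model is ordinary exactly when it has no $\gamma$-path for any $\gamma$. Deletions preserve this property. So do covered reversals, by Lemma 4 applied to the inverse reversal. A strand has an $s$-path. □

In particular, every I-map of $\mathcal M$, however dense, gives the true direction to each dependency of $\mathcal M$ that is not one-to-one.

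**Corollary 1** (Greedy Search)**.** *Start from any I-map of $\mathcal M$. As long as some model equivalent to the current one has a dependency $P.X\to[I_Y].Y$ for which $\mathcal M$ satisfies*

$$[I_Y].Y\perp P.X\mid\mathrm{Pa}([I_Y].Y)\setminus\{P.X\},$$

*move to that model and delete the dependency. Whatever choices are made, the search ends at a model equivalent to $\mathcal M$.*

*Proof.* By Lemma 5, Theorem 2, and the local Markov property, the test succeeds exactly when the deletion leaves an I-map. If the current model is not equivalent to $\mathcal M$, the sequence in Theorem 2 contains a deletion. Its first deletion is an available move. □

Short cycles in a skeleton are what make RCD-Light incomplete (Lee and Honavar 2016a, Example 1). They can also trap greedy search, and we can say exactly when.

**Theorem 3.** *Fix the item classes, links, and cardinalities of a schema. Consider ordinary RCMs, and let $\Sigma$ be the class of all skeletons.*

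1. *If no skeleton has a cycle through a link of cardinality one, then $\mathcal M\le_\Sigma\mathcal M'$ if and only if deletions and covered reversals transform $\mathcal M'$ into $\mathcal M$. These reversals preserve equivalence over $\Sigma$.*
2. *Otherwise, there are distinct models $\mathcal M\le_\Sigma\mathcal M'$ with three attribute classes such that $\mathcal M'$ is equivalent to no other model, and no deletion from $\mathcal M'$ preserves the inclusion.*

*Proof.* See Appendix. □

In the second case, search should be conducted on the unrolled graph. The information carried by cycles can be added afterward, as we show next.

## Learning a Recursive RCM

Let $\mathcal M$ have dependencies of at most $h$ hops, and at most $d$ dependencies into each attribute class. Call a skeleton *admissible* if $\mathcal M$ remains acyclic on it when we attach arbitrary trees and read relational paths as non-backtracking walks.

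Forests are always admissible. Every skeleton is admissible for an ordinary model. For a stratified model in the sense of Friedman et al. (1999), so is every skeleton that respects the guaranteed acyclic relationships, since each cycle of dependencies moves strictly along their order.

Let $\Sigma$ be any class of admissible skeletons that contains the forests. We seek the directions shared by all models equivalent to $\mathcal M$ over $\Sigma$.

### Phase I: Identifying Undirected Dependencies

Enumerate the candidate dependencies with at most $h$ hops. Discard a candidate if, from either of its ends, it is separated over forests by at most $d$ other candidate variables. Proposition 1 shows that every false candidate is discarded. A true one never is, because adjacent vertices cannot be separated.

### Phase II: Classifying Unshielded Triples

The *type* of an unshielded triple $\langle u,v,w\rangle$ is the pair of dependency ends that meet at $v$. The type and the directions of the dependencies determine whether the triple is a collider.

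Up to symmetry, $\mathcal G_{\mathcal M}$ has $O(|\mathbf D|^2(h+1))$ triples: choose two ends and the point at which their paths separate. For each unshielded one, Proposition 1 supplies a separating set for $u$ and $w$ among the neighbors of one of them. The triple is a collider exactly when the set found omits $v$.

By (U2), this orients every dependency that is not one-to-one, as in the bivariate rule of Maier et al. (2013). Reversing a one-to-one dependency changes no adjacency on any skeleton, so all ground adjacencies are now known.

Skeletons with cycles may exhibit additional types. We assume one witnessing triple is supplied for each such type, and classify it in the same way by queries about the individual items of its skeleton. If $\Sigma$ consists of the forests and an observed skeleton, the witnesses are found by inspection.

**Lemma 8.** *A model is equivalent to $\mathcal M$ over $\Sigma$ if and only if it has the same undirected dependencies, has no directed triangle on $\mathcal U_3$, and gives each type occurring over $\Sigma$ the same collider status.*

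*Proof.* See Appendix. □

### Phase III: Maximally Orienting the Dependencies

Orient the colliders and any dependencies fixed by correct background knowledge $\mathcal K$. Then apply the following forms of Meek's (1995) sound rules on $\mathcal U_3$ until nothing changes, always orienting a whole dependency.

- **R1.** If one end of a non-collider type points into the middle vertex, or the two ends coincide, direct the other end outward.
- **R2.** If $u\to v\to w$ and $u,w$ are adjacent, orient $u\to w$.
- **R3.** If $u\to z\leftarrow w$ is unshielded, $\langle u,v,w\rangle$ is a non-collider, and $v,z$ are adjacent, orient $v\to z$.

Each instance is determined by at most three paths leaving one vertex, so there are polynomially many instances up to symmetry. These rules are incomplete, as is every finite set of local rules (Example 1 in Appendix). What they leave undirected, however, is at most one-dimensional.

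A *block* is the subgraph induced on a connected component of the remaining undirected edges.

**Lemma 9** (Blocks)**.** *A block $B$ has no unshielded collider. Its stabilizer acts on it either trivially or freely by the powers of one shift.*

*Proof.* For a finite DAG, R1–R3 produce the essential graph (Meek 1995). In an essential graph, no directed edge joins two vertices that are connected by an undirected path (Andersson, Madigan, and Perlman 1997).

Suppose $B$ had an unshielded collider. Let $F$ be a finite set containing it and undirected paths between its vertices. Every edge directed in the essential graph of $\mathcal G_{\mathcal M}[F]$ has also been directed by our rules. So these paths are undirected in that essential graph, a contradiction.

Lemma 3 now applies. An element with $\chi(\gamma)=0$ fixes a vertex. Undirected dependencies are one-to-one, so it fixes all of $B$. □

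We may therefore name the vertices of $B$ as $(X,j)$, where $j\in\mathbb Z$, or $j=0$ if the action is trivial. Each undirected dependency has an integer *lag*.

To compute the lags, choose a rooted spanning tree of the undirected dependencies on the attribute classes of $B$, and give its dependencies lag zero. Every other dependency closes a walk at the root, which spells a word in links of cardinality one. Two such words lead from a vertex to the same place exactly when they agree after backtracks are cancelled. By Lemma 9 the reduced words generate a cyclic group, so they are powers of one word. Their exponents, divided by their greatest common divisor, are the lags. These have magnitude at most $2|\mathbf A|h$.

A *schedule* is a function $\tau(X,j)=\theta_X+\lambda j$, with integers $\theta_X$ and $1\le|\lambda|\le|\mathbf A|$, that satisfies two conditions:

- **(S1)** $\tau(v)<\max\{\tau(u),\tau(w)\}$ whenever two undirected edges $u-v-w$ have a non-collider type.
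- **(S2)** $\tau(u)<\tau(w)$ whenever $u\to w$ forms a triangle with two undirected edges.

A schedule directs each undirected edge toward larger $\tau$. Ties are broken by a fixed order on $\mathbf A$.

**Lemma 10.** *The models that agree with $\mathcal K$ and are equivalent to $\mathcal M$ over $\Sigma$ are exactly those obtained by choosing a schedule for each orbit of blocks. Each is obtained from schedules that have no tie on any edge.*

*Proof.* Such a model has no unshielded collider in $B$. Its height function increases strictly along edges, and so satisfies (S1) and (S2). If the action is trivial, take $\lambda=1$. Otherwise the height has the required form with $\lambda=\chi(s)\ne0$. Any $|\lambda|$ successive iterates of a vertex have distinct heights modulo $\lambda$, and thus distinct attribute classes. So $|\lambda|\le|\mathbf A|$.

Conversely, schedules give all edges of a dependency the same direction. Collider types were oriented earlier, and R1 and (S1) preserve the non-collider types. A triangle with three previously directed edges agrees with $\mathcal M$. One with two is acyclic by R2, one with one by (S2), and one with none because the schedule induces an order. Apply Lemma 8. □

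For fixed $\lambda$, all the constraints have the form $\theta_Y\le\max\{\theta_X+a,\theta_Z+b\}$. These are AND/OR precedence constraints (Möhring, Skutella, and Stork 2004), and the following standard method solves them.

Let $W\ge1$ bound the magnitudes of the offsets. Solutions are closed under coordinatewise maximum and under adding a constant. A solvable system therefore has a greatest nonpositive solution $\theta^*$, whose largest entry is zero. No gap between its sorted entries exceeds $W$, since otherwise all entries below the gap could be raised by one. Thus $\theta^*\ge-|\mathbf A|W$.

Start at $\theta=0$ and repeatedly lower the left side of a violated constraint by one. This maintains $\theta\ge\theta^*$. Either a solution is reached, or an entry falls below $-|\mathbf A|W$ and none exists. Since $W=O(|\mathbf A|^2(h+1))$, this takes polynomial time.

### A Complete Algorithm for Recursive RCMs

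**Algorithm 1**

Input: a schema; bounds $h$ and $d$; an independence oracle; background knowledge $\mathcal K$

1. Identify the undirected dependencies (Phase I).
2. Classify each type of unshielded triple (Phase II).
3. Orient the colliders and $\mathcal K$, and close under R1–R3.
4. For each orbit of blocks, compute the lags and the constraints (S1) and (S2).
5. For each undirected dependency and each direction $u\to w$ of it, add $\tau(u)<\tau(w)$ to the constraints of line 4. If no $\lambda$ yields a solution, report $w\to u$.
6. Return the partially directed model.

**Theorem 4.** *Given the oracle and witnesses described above, Algorithm 1 recovers the dependencies of $\mathcal M$. It directs a dependency if and only if that direction is shared by all models that agree with $\mathcal K$ and are equivalent to $\mathcal M$ over $\Sigma$. Lines 3–5 take time polynomial in $|\mathbf A|$, $|\mathbf D|$, and $h$, for unrestricted $d$. When $\Sigma$ is the class of forests, only relational d-separation queries are used and no witnesses are needed.*

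*Proof.* Proposition 1 justifies lines 1 and 2. Line 3 is sound. By Lemma 10, the test in line 5 has a solution exactly when some such model contains $u\to w$. The time bounds were established above. □

For fixed $d$, the number of queries is polynomial in $h$ and the number of candidate dependencies. As with RCD-Light, the latter can grow exponentially in $h$.

## Summary and Discussion

Markov inclusion between unrolled RCMs, with or without recursion, is generated by deletions, covered reversals, and time reversals. Backward greedy search on the unrolled graph is therefore never trapped at an incorrect I-map. Over all skeletons, the corresponding statement for ordinary models holds exactly when no cycle can pass through a link of cardinality one. The equivalence classes are described by integer schedules, which makes complete orientation tractable.

The results have three limitations. They assume an oracle and give no finite-sample guarantee. Corollary 1 needs an initial I-map, which must come from domain knowledge or another procedure. Finally, for classes larger than the forests, Theorem 4 uses witnesses and item-level queries. There a single terminal set can contain both ancestors and descendants of its base, and we leave open whether relational queries over $\Sigma$ alone suffice.

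## Appendix

*Proof of Theorem 3.* (Part 1) Inclusion over $\Sigma$ implies inclusion over forests. By Theorem 2, it suffices to show that a dependency covered on $\mathcal U_3$ is covered on every skeleton.

Let its one-to-one path $Q$ join an item $y$ to an item $z$. By hypothesis, every edge of this item path is a bridge. Given a relational path $P$ from $y$, take its longest common prefix with $Q$. This prefix leads to a unique item $u$. Let $P'$ be the rest of $P$, starting at $u$, and let $R$ go from $z$ back to $u$ and then follow $P'$.

A traversal of $P'$ from $u$ does not begin along the item path, and it could return to that path only through $u$. Both semantics forbid this, so $P|_y=P'|_u=R|_z$. The correspondence $P\leftrightarrow R$ is a bijection that does not depend on the skeleton. Hence the equality of parent sets on $\mathcal U_3$ holds on every skeleton. The ground edges of the dependency are then disjoint covered edges, and reversing them preserves equivalence.

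(Part 2) Take a cycle with an edge $yz$ over a link of cardinality one. Let $\sigma$ consist of this cycle, with fresh entities for the missing participants of its relationships. Let $P$ be the type of the path from $y$ to $z$ the long way around. The two cycle neighbors of $y$ have different classes, so $z\in P|_y$ in $\sigma$ under either semantics.

Put $Y$ on the class of $y$, and $X,Z$ on the class of $z$. Let

$$\mathcal M=\{\,P.X\to[I_Y].Y,\ \ [I_Z,I_Y].Y\to[I_Z].Z\,\}.$$

Obtain $\mathcal M^+$ by reversing the second dependency and adding $R.X\to[I_Z].Z$ for every path $R$ from $I_Z$ to $I_Z$ that is at most one hop longer than $P$.

Under both semantics, an item belongs to the terminal set of the type of any shortest path to it. So in every skeleton, $\mathcal M^+$ gives each $Z$-vertex all the $X$-parents of its matched $Y$-vertex. Adding just those edges to the ground graph of $\mathcal M$ makes the matching edges covered. Reversing them gives a subgraph of the ground graph of $\mathcal M^+$. Thus $\mathcal M\le_\Sigma\mathcal M^+$.

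Delete dependencies while this inclusion persists, and call the result $\mathcal M'$. Both dependencies into $Y$ remain, by adjacency. A ground path $X\to Y\to Z$ of $\mathcal M$ makes its ends marginally d-connected, which in $\mathcal M'$ requires an edge between them. On $\mathcal U_3$ this forces $([I_Z]+P).X\to[I_Z].Z$. On $\sigma$ it forces $[I_Z].X\to[I_Z].Z$.

On $\mathcal U_3$, each $Z$-vertex thus has at least two $X$-parents, and they are pairwise nonadjacent. This fixes the direction of every dependency between $X$ and $Z$. For items $y,z$ joined over the chosen link in $\mathcal U_3$, the triple $z.X\to z.Z\to y.Y$ is unshielded, which fixes $Z\to Y$. Acyclicity then fixes $X\to Y$. So $\mathcal M'$ is equivalent to no other model. □

*Proof of Lemma 8.* By Lemma 2 and (U1), the conditions for the types occurring on $\mathcal U_3$ characterize equivalence over forests. Let $\mathcal M'$ be equivalent to $\mathcal M$ over forests. The two differ only in one-to-one dependencies, so they have the same adjacencies on every $\sigma\in\Sigma$. By the Verma–Pearl criterion, it remains to show that $\mathcal{GG}_{\mathcal M'\sigma}$ is acyclic.

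Choose a large finite $k$, and attach trees to $\sigma$ until every item has the degrees prescribed for $\mathcal U_k$. The universal cover of each component is then a tree of $\mathcal U_k$. A directed cycle of $\mathcal{GG}_{\mathcal M'\sigma}$ lifts to a $\gamma$-path for some deck transformation $\gamma$.

The two models are equivalent on $\mathcal U_k$ and have equally many dependencies. Theorem 1 therefore connects them by reversals alone. By Lemma 4, $\mathcal M$ has a $\gamma$-path or a $\gamma^{-1}$-path on $\mathcal U_k$. Its projection is a directed cycle of non-backtracking walks, contrary to admissibility. □

**Example 1.** Let each day carry attributes $X_1,\dots,X_r$ and $Y$. Take the dependencies $X_1\to\cdots\to X_r$ and $X_1\to Y$ within a day, and a dependency from $X_r$ to $X_1$ of the next day. There are no colliders, and all dependencies are one-to-one.

The direction $X_1\to Y$ is nevertheless compelled over forests. Its reverse would direct both chain edges away from $X_1$ on every day, and would create a collider between consecutive copies of $X_1$.

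No proper subset of these $r+1$ dependencies has a compelled direction. Without $X_1\to Y$, the chain can be reversed. Without a dependency of the chain, the components are finite trees that can be rooted anywhere. Hence sound rules that each inspect at most $r$ dependencies orient nothing in this model, and $r$ is arbitrary.
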